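# The Price of Misspecification in Partially Observable Reinforcement Learning

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how much a model error of size $\varepsilon$ can be amplified when a system of rank $d$ is learned from polynomially many episodes. In linear bandits the amplification is of order $\sqrt d$. We show that partial observability breaks this square-root law. We construct revealing POMDPs with $d$ states on which every polynomial-sample learner loses $d^{5/8-o(1)}\varepsilon$, although one of the candidate models is $\varepsilon$-close to the truth in total variation under every policy. For generalized regular predictive state representations, we identify the responsible parameter, the *width* $r$ of the model class. The optimal amplification is $\sqrt{dr}$ for all $r\le d^{1/4}$, up to $d^{o(1)}$ and factors of the horizon and the regularity constants. Our matching algorithm has amplification of order $d^{3/4}$ at most, whatever the width, and of order $\sqrt d$ on low-rank MDPs.

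## 1 Introduction

Zhong et al. (2022) treat fully and partially observable reinforcement learning (RL) in one framework, built on the generalized eluder coefficient (GEC). They introduce generalized regular predictive state representations (PSRs) and bound the GEC of this class linearly in its rank $d$. Their regret therefore scales as $\sqrt d$, just as it does for Markov decision processes (MDPs). The guarantee assumes that the model class contains the environment.

Suppose instead that the class contains only an $\varepsilon$-approximation of the environment. A learner then loses some multiple of $\varepsilon$, and we call this multiple the *price of misspecification*. For linear bandits the price is of order $\sqrt d$ (Du et al., 2020; Lattimore et al., 2020).

A remark in Appendix D of Zhong et al. (2022) suggests where PSRs may differ. The first version of their $\ell_2$ eluder lemma assumed a bound on the *square of the mean* error over histories. Its proof had a gap, and the corrected lemma assumes a bound on the *mean of the square*. The correction is harmless under realizability, because the Hellinger distance controls second moments. An approximation error in total variation, however, gives an order-$\varepsilon$ bound only on first moments. This leads to our question.

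> Can the $\sqrt d$ guarantee for generalized regular PSRs be made robust to model error in total variation? If not, what is the true price?

We show that no algorithm achieves this. The price depends on a second parameter, the width $r$, which is the rank of the difference between the observable operators of two models. The table omits factors of $d^{o(1)}$, the horizon and the regularity constants.

| Model class of rank $d$ | Lower bound | Upper bound |
|---|---|---|
| MDPs, any width | not studied here | $d^{1/2}$ |
| Generalized regular PSRs, width $r\le d^{1/4}$ | $\sqrt{dr}$ | $\sqrt{dr}$ |
| The same with three actions, $r\le d^{1/7}$ | $\sqrt{dr}$ | $\sqrt{dr}$ |
| Generalized regular PSRs, any width | $d^{5/8}$ | $d^{3/4}$ |

The lower bounds are our main result. They hold for every polynomial sample budget. The hard instances are tabular partially observable MDPs (POMDPs) with logarithmic horizon, in which one action reveals the hidden state exactly.

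### 1.1 Related Works

**Misspecification in Linear Models.** Du et al. (2020) derive lower bounds from large families of nearly orthogonal vectors. Van Roy and Dong (2019) and Lattimore et al. (2020) show that a price of order $\sqrt d$ is attainable. Our lower bound uses the same needle-in-a-haystack principle. Nearly orthogonal vectors cannot give more than $\sqrt d$, so it needs a different family.

**Learning under Partial Observability.** Liu et al. (2022, 2023) develop $\ell_1$ eluder arguments. These need only first moments, but lose a factor $d$ rather than $\sqrt d$. Chen et al. (2022) and Zhong et al. (2022) obtain $\sqrt d$ from second moments, and Liu et al. (2023) point out the difference between the two hypotheses. Chen et al. (2023) prove lower bounds for realizable revealing POMDPs, and we borrow their device of a revealing action that forfeits the reward. We know of no earlier result that separates the price of misspecification in these models from $\sqrt d$.

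**Sources of the Techniques.** Our hypercube of subspaces is modeled on the amortized conditional disclosure of secrets of Applebaum and Arkis (2018). We combine it with rank-metric codes (Delsarte, 1978; Gabidulin, 1985) and with hashing in the style of Charikar et al. (2002). The idea of cancelling off-diagonal blocks while keeping the trace was suggested by the constructions of Enflo (1973) and Davie (1973). The upper bound uses minimum-distance tests (Yatracos, 1985), optimal designs (Kiefer and Wolfowitz, 1960), and the error decompositions in Appendix C.1 of Zhong et al. (2022).

### 1.2 Notations

We write $[n]=\{1,\dots,n\}$, $a\wedge b=\min\{a,b\}$ and $\|x\|_\Gamma=(x^\top\Gamma x)^{1/2}$. The symbol $\mathbb E_i$ denotes a uniform average over the index $i$. The rank of a seminorm is the codimension of its kernel. The notation $\tilde O$ hides logarithmic factors.

## 2 Preliminaries

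### 2.1 Interactive Decision Making with Model Error

An episode produces observations and actions $\tau_H=(o_1,a_1,\dots,o_H,a_H)$ from finite sets, with $A$ actions. An *environment* $g$ gives the law of each observation as an arbitrary function of the history. Rewards are known nonnegative functions of $(o_h,a_h)$ and sum to at most one.

For a history-dependent policy $\pi$, let $\pi(\tau_h)$ be the product of its action probabilities along $\tau_h$. Let $\mathbb P_g^\pi$ be the law of the trajectory and $V_g^\pi$ the value. Put $V_g=\max_\pi V_g^\pi$ and
$$\operatorname{dist}(f,g)=\max_\pi \mathrm{TV}(\mathbb P_f^\pi,\mathbb P_g^\pi).$$
Then $|V_f^\pi-V_g^\pi|\le\operatorname{dist}(f,g)$ for every $\pi$.

**Assumption 2.1 (Misspecification).** The learner knows a finite model class $\mathcal H$ and a number $\varepsilon\in(0,1)$. The true environment $g$ satisfies $\operatorname{dist}(f^*,g)\le\varepsilon$ for some $f^*\in\mathcal H$.

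The learner interacts with $g$ and outputs a policy $\hat\pi$. Its *suboptimality* is $V_g-\mathbb E[V_g^{\hat\pi}]$.

### 2.2 Generalized Regular PSRs

A *test* is a sequence of future observations and actions. Fix known core test sets $\mathcal U_1,\dots,\mathcal U_H$, and let $\mathcal U_{H+1}$ consist of one trivial test. Let $U_A$ bound the number of distinct action sequences in each $\mathcal U_h$.

For any environment $g$, define $\mathbf q_g(\tau_h)\in\mathbb R^{\mathcal U_{h+1}}$ as follows. Its entry at $u$ is the probability of the observations in $\tau_h$ and $u$ when their actions are played. A PSR $f$ has observable operators satisfying
$$\mathbf q_f(\tau_h)=\mathbf M_h^f(o_h,a_h)\,\mathbf q_f(\tau_{h-1}).$$
It has *rank* at most $d$ if, for each $h$, the vectors $\mathbf q_f(\tau_h)$ span at most $d$ dimensions.

**Definition 2.2 (Generalized Regular PSR; Zhong et al., 2022).** Let $\alpha\in(0,1]$. A PSR is $\alpha$-generalized regular if, for all $h\in[H]$ and all $x$,
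$$\max_\pi\sum_{\tau_{h:H}}\pi(\tau_{h:H})\,\big|\mathbf M_H(o_H,a_H)\cdots\mathbf M_h(o_h,a_h)x\big|\le\frac{\|x\|_1}{\alpha},\tag{1}$$
$$\sum_o\max_a\|\mathbf M_h(o,a)x\|_1\le\frac{U_A\|x\|_1}{\alpha}.\tag{2}$$

The original form of (2) has the number of action sequences in $\mathcal U_{h+1}$ in place of $U_A$. It implies (2), and the two forms agree when $U_A=1$.

**Example 2.3 (MDP).** An MDP is a PSR whose core tests are single observations, with $\mathbf M_h(o,a)x=x_o\,\mathbb P_h(\cdot\mid o,a)$. It has $\alpha=U_A=1$. Its rank is at most the largest rank of its transition matrices.

## 3 Complexity Measure: Width

**Definition 3.1 (Width).** A class $\mathcal H$ of PSRs has width at most $r\ge1$ if, for all $f,f'\in\mathcal H$ and $h\in[H]$, the linear map
$$x\mapsto\big((\mathbf M_h^f(o,a)-\mathbf M_h^{f'}(o,a))x\big)_{o,a}$$
has rank at most $r$.

The error of a model at one step is a seminorm $N$ of the predictive vector $\mathbf q$, and the width bounds the rank of $N$. A policy induces a measure $\mu$ on predictive vectors. Learning is thus governed by the numbers
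$$e_{ts}=\int N_t\,\mathrm d\mu_s,$$
the error of the $t$-th model under the $s$-th policy. Under Assumption 2.1, data can certify that $e_{ts}=O(\varepsilon)$ for $s<t$. The price measures how large $e_{tt}$ can still be.

### 3.1 An Eluder Inequality for First Moments

**Lemma 3.2.** Let $N_1,\dots,N_T$ be seminorms of rank at most $r$ on $\mathbb R^d$. Let $\mu_1,\dots,\mu_T$ be finitely supported nonnegative measures, and suppose $e_{ts}\le\bar e$ for all $s,t$ and some $\bar e>0$. For $R>0$, put
$$L=d\log(3+dT^3\bar e^2/R^2),\qquad D=49L\min\{r,\sqrt L\}.$$
Then
$$\sum_{t=1}^T R\wedge e_{tt}\le\Big[D(1+\log T)\Big(R^2T+\sum_{t=1}^T\sum_{s<t}e_{ts}^2\Big)\Big]^{1/2}.$$

*Proof.* The proof is in Appendix C. ∎

### 3.2 A Matching Family

The next proposition shows that the ratio $\sqrt{dr}$ between diagonal and off-diagonal errors occurs. It occurs for all pairs at once, in families of any polynomial size. Both properties are needed for a lower bound against all learners.

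**Proposition 3.3.** Fix $\beta\in(0,1/4]$, $\delta\in(0,1/2)$ and $p\ge1$. For infinitely many $d$, there are finite sets $\mathcal T,\mathcal I,\mathcal J,\mathcal C$ and vectors
$$x_{s,i},\ w_{t,c,j}\in[-1,1]^d\qquad(s,t\in\mathcal T,\ i\in\mathcal I,\ j\in\mathcal J,\ c\in\mathcal C)$$
with the following properties.

1. The size $|\mathcal T|$ is a power of two and is at least $d^p$.
2. We have $|\mathcal C||\mathcal J|\le d^\beta$ and $|\mathcal C|\le d^{1/8}$. If $\beta\le1/7$, then $|\mathcal C|=1$.
3. For some $\xi\ge1/d$, the numbers
$$e_{ts}=\frac1d\,\mathbb E_i\max_c\mathbb E_j|\langle w_{t,c,j},x_{s,i}\rangle|$$
satisfy $e_{tt}=\xi$ for all $t$, and $e_{ts}\le\xi/\rho$ for all $s\ne t$. Here $\rho=d^{(1+\beta)/2-\delta}$.

*Proof.* The construction is in Appendix A. ∎

We start from vectors in a small space that have the right diagonal. We then cancel every off-diagonal block exactly by subtracting hashed copies of these vectors, so that only hash collisions remain. The hashing is done in special bases, in which a collision affects just one index $i$, and affects it very little.

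**Remark 3.4.** The first version of the $\ell_2$ eluder lemma of Zhong et al. (2022) cannot be recovered by another proof. For $|\mathcal C|=1$, it asserts the inequality of Lemma 3.2 with $\tilde O(d)$ in place of $D(1+\log T)$. Applied to $\lfloor\rho^2\rfloor$ members of the family with $R=\xi$, it would give $\rho^2=\tilde O(d)$. This is false for $\beta=1/7$ and small $\delta$.

## 4 Algorithm and Theoretical Guarantees

### 4.1 Algorithm

For a policy $\pi$ and an array $\mathbf q$ indexed by histories, define $\|\mathbf q\|_{\pi,0}=\|\mathbf q(\emptyset)\|_1$ and
$$\|\mathbf q\|_{\pi,h}=\sum_{\tau_{h-1}}\pi(\tau_{h-1})\sum_o\max_a\|\mathbf q(\tau_{h-1},o,a)\|_1,\qquad h\in[H].$$

We use the exploration policy $\pi_{\exp}(\pi,h)$ of Zhong et al. (2022). It follows $\pi$ before step $h$, acts uniformly at step $h$, and then plays a uniformly chosen action sequence of $\mathcal U_{h+1}$. For $h=0$ only the last part is present.

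**Lemma 4.1 (Test Functionals).** Fix $\pi$ and $0\le h\le H$.

1. Any two environments $g,g'$ satisfy $\|\mathbf q_g-\mathbf q_{g'}\|_{\pi,h}\le2U_A\operatorname{dist}(g,g')$.
2. For $f,f'\in\mathcal H$, there is a linear functional $\ell=\ell^{f,f'}_{\pi,h}$ with $|\ell(\mathbf q)|\le\|\mathbf q\|_{\pi,h}$ for all $\mathbf q$, and with equality at $\mathbf q_f-\mathbf q_{f'}$. In any environment $g$, one episode of $\pi_{\exp}(\pi,h)$ gives an unbiased estimate of $\ell(\mathbf q_g)$ of magnitude at most $AU_A$.

*Proof.* The proof is in Appendix D.1. ∎

**Algorithm 1 (Optimistic Elimination in Total Variation).** Set $\mathcal H_1=\mathcal H$, $T=\lceil\varepsilon^{-2}\rceil$ and
$$N_{\rm batch}=\big\lceil2A^2\varepsilon^{-2}\log\big(2T(H+1)|\mathcal H|^2/\varepsilon\big)\big\rceil.$$
For $t=1,\dots,T$:

1. Choose $f^t\in\arg\max_{f\in\mathcal H_t}V_f$, and let $\pi^t$ be optimal for $f^t$.
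2. For each $0\le h\le H$, run $\pi_{\exp}(\pi^t,h)$ for $N_{\rm batch}$ episodes. For every functional $\ell=\ell^{f,f'}_{\pi^t,h}$ with $f,f'\in\mathcal H$, compute the average $\hat\ell$ of its estimates.
3. Let $\mathcal H_{t+1}$ consist of those $f\in\mathcal H_t$ with $|\ell(\mathbf q_f)-\hat\ell|\le3U_A\varepsilon$ for all these functionals.

Output $\pi^t$ for a uniformly random $t$. If some $\mathcal H_t$ is empty, output any policy.

### 4.2 Upper Bounds

**Theorem 4.2.** Let $\mathcal H$ be a class of $\alpha$-generalized regular PSRs with rank at most $d$ and width at most $r$. Under Assumption 2.1, Algorithm 1 uses $\tilde O(HA^2\varepsilon^{-4}\log(2|\mathcal H|))$ episodes and has suboptimality
$$\tilde O\Big(\frac{HU_A^2}{\alpha^2}\sqrt{d\min\{r,\sqrt d\}}\;\varepsilon\Big).$$
If $\mathcal H$ consists of MDPs, the suboptimality is $\tilde O(H\sqrt d\,\varepsilon)$ for every width. In both suboptimality bounds, the logarithms involve only $d$, $U_A$, $1/\alpha$ and $1/\varepsilon$.

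*Proof.* The proof is in Appendix D.2. ∎

### 4.3 Lower Bound

**Theorem 4.3.** Fix $\beta\in(0,1/4]$, $\delta\in(0,1/2)$ and $p\ge1$. For infinitely many $d$, there are a number $\varepsilon\ge d^{-2}$ and a class $\mathcal H$ of POMDPs with the following properties.

1. The models have at most $d$ states, at most $d$ observations and at most $d^{1/8}$ actions. If $\beta\le1/7$, they have three actions. Both $H$ and $\log|\mathcal H|$ are $O(\log d)$, with constants depending on $(\beta,\delta,p)$.
2. Every model is a $1$-generalized regular PSR with $U_A=1$ and rank at most $d$. The class has width at most $d^\beta$.
3. Every learner that uses at most $d^p$ episodes has suboptimality at least
$$d^{(1+\beta)/2-\delta}\,\varepsilon$$
in some environment satisfying Assumption 2.1.

*Proof.* The proof is in Appendix B. ∎

Consider learners that use $\operatorname{poly}(d,A,H,U_A,1/\alpha,1/\varepsilon,\log|\mathcal H|)$ episodes. Let $\theta(\beta)$ be the infimum of all $\theta$ for which such a learner has suboptimality at most
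$$d^\theta\varepsilon\cdot\operatorname{poly}(H,U_A,1/\alpha,\log(1/\varepsilon))$$
on every class of generalized regular PSRs with rank at most $d$ and width at most $d^\beta$.

**Corollary 4.4 (The Price of Misspecification).** For $0<\beta\le1/4$, we have $\theta(\beta)=(1+\beta)/2$. For $\beta>1/4$, we have $5/8\le\theta(\beta)\le\min\{(1+\beta)/2,\,3/4\}$.

*Proof.* Theorem 4.2 gives the upper bounds. On the instances of Theorem 4.3, any fixed polynomial budget is eventually below $d^p$ for a suitable $p$. The factor $\operatorname{poly}(H,U_A,1/\alpha,\log(1/\varepsilon))$ is polylogarithmic in $d$ there. Letting $\delta\to0$ gives the lower bound for $\beta\le1/4$, and $\theta$ is nondecreasing. ∎

## 5 Conclusion

Under realizability, the GEC bounds for MDPs and generalized regular PSRs have the same dependence on the rank. Model error separates the two classes. The price is at most of order $\sqrt d$ for MDPs, while it is $\sqrt{dr}$ for PSRs of width $r\le d^{1/4}$.

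We have not determined the price at larger widths, where the worst-case exponent lies between $5/8$ and $3/4$. Our lower bound excludes polynomial sample budgets, but not exponential ones. Algorithm 1 needs to know $\varepsilon$ and is not computationally efficient.

## Appendix A Construction of the Hard Family

*Proof of Proposition 3.3.*

**Step 1: Parameters.** Choose $\eta<\delta$ that is a negative power of two. Choose an integer $K>2p/(\beta\eta)$ so large that $\nu=\eta2^{K-1}$ is a positive integer. These constants stay fixed while an integer $m\ge\nu$ tends to infinity. Put
$$k=2^{m2^{K-1}},\qquad \kappa=2^{\nu2^{K-1}}.$$
Note that $\kappa$ does not depend on $m$.

Identify $\mathbb F_2^m$ with the field of $2^m$ elements. Let $\mathcal M$ be the set of $\mathbb F_2$-linear maps $y\mapsto\sum_{i<\nu}\lambda_iy^{2^i}$, with coefficients in that field. A nonzero polynomial of this form has fewer than $2^\nu$ roots. Hence
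$$Q:=|\mathcal M|=2^{m\nu}=k^\eta,\qquad |\ker(a-a')|\le2^\nu\quad\text{for distinct }a,a'\in\mathcal M.$$
We take $\mathcal T=\mathcal M^K$.

**Step 2: A Hypercube of Subspaces.** Let $F$ be the space of arrays $u=(u_\omega)_{\omega\in\{0,1\}^K}$ with $u_\omega\in\mathbb F_2^m$. Let $F_0\subset F$ consist of the arrays that vanish at vertices of odd weight. Then $|F|=k^2$ and $|F_0|=k$.

Write $\omega^l$ for $\omega$ with its $l$-th bit flipped, and put $(\partial_lu)_\omega=u_\omega+u_{\omega^l}$. For $t\in\mathcal T$, put $(M_tu)_\omega=\sum_l\omega_l\,t_l(u_\omega)$. Inside $G=F\times F$, define
$$Y_t=\{(u,v):v=M_tu\},\qquad \Lambda_{l,a}=\{(u,v):\partial_lu=0,\ \partial_lv=au\},$$
where $l\in[K]$ and $a\in\mathcal M$ acts at each vertex. Both subspaces have $k^2$ elements.

If $\partial_lu=0$, then $\partial_l(M_tu)=t_lu$. So $Y_t\cap\Lambda_{l,a}$ is parametrized by the arrays $u$ with $\partial_lu=0$ and $(t_l-a)u=0$. There are $2^{K-1}$ edges in direction $l$, and therefore
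$$|Y_t\cap\Lambda_{l,a}|=k\ \text{ if }a=t_l,\qquad |Y_t\cap\Lambda_{l,a}|\le\kappa\ \text{ if }a\ne t_l.\tag{3}$$

Extend each character of $\Lambda_{l,a}$ to a character of $G$ in one fixed way. Let $\mathcal B_{l,a}$ consist of all products of such a character with $k^{-1}$ times the indicator of a coset of $\Lambda_{l,a}$. This is an orthonormal basis of $\mathbb R^G$ with $k^4$ elements.

Take $\mathcal C=\{0\}$ if $\beta\le1/7$, and $\mathcal C=F_0$ otherwise. Put $\mathcal J=F_0$, $\mathcal I=\mathcal C\times F_0$ and $r_0=|\mathcal I|=|\mathcal C||\mathcal J|$. Define the following functions on $G$:
$$\phi_{s,(c,\zeta)}(u,v)=(-1)^{\zeta\cdot u}\,\mathbf 1\{v=M_su+c\},$$
$$\chi_{t,c,j}(u,v)=\mathbf 1\{v=M_tu+c,\ \ u_\omega=j_\omega\text{ for all }\omega\text{ of even weight}\}.$$
The inner product $\langle\chi_{t,c',j},\phi_{t,(c,\zeta)}\rangle$ is $\pm k$ if $c'=c$, and is zero otherwise. Thus
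$$\sum_i\max_c\sum_j|\langle\chi_{t,c,j},\phi_{t,i}\rangle|=r_0k^2.\tag{4}$$

**Lemma A.1.** Let $\psi\in\mathcal B_{l,a}$.

1. If $a\ne t_l$, then $\sum_j|\langle\chi_{t,c,j},\psi\rangle|\le\kappa/k$ for every $c$.
2. If $a=s_l$, then $\langle\phi_{s,i},\psi\rangle\in\{0,\pm1\}$ for every $i$, and it is nonzero for at most one $i$.

*Proof.* For the first claim, the supports of the $\chi_{t,c,j}$ partition one coset of $Y_t$ as $j$ varies. By (3), the support of $\psi$ meets this coset in at most $\kappa$ points. At each of them $|\psi|=1/k$.

For the second claim, the supports of $\phi_{s,i}$ and $\psi$ are disjoint or meet in a coset of $Y_s\cap\Lambda_{l,a}$. Such a coset has $k$ points, and on it the product of the two functions is $k^{-1}$ times a character. So the inner product is $0$ or $\pm1$.

Suppose that it is nonzero for both $(c,\zeta)$ and $(c',\zeta')$. Then $(0,c+c')\in Y_s+\Lambda_{l,a}$. The linear map $(u,v)\mapsto\partial_l(v+M_su)$ vanishes on both subspaces, so $\partial_l(c+c')=0$. Every edge has an odd endpoint and $c+c'\in F_0$, so $c=c'$.

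Moreover, $(-1)^{\zeta\cdot u}$ and $(-1)^{\zeta'\cdot u}$ both agree with the character of $\psi$ on $Y_s\cap\Lambda_{l,a}$. Hence $(\zeta+\zeta')\cdot u=0$ whenever $\partial_lu=0$. Such arrays $u$ take arbitrary values on the even vertices, so $\zeta=\zeta'$. ∎

Call $\psi\in\mathcal B_{l,s_l}$ *active for $s$* if it is not orthogonal to all the $\phi_{s,i}$. Since $\|\phi_{s,i}\|_2^2=k^2$, Parseval's identity shows that exactly $r_0k^2$ elements are active.

**Step 3: Hashing.** Let $B=r_0k^6$. For each $l\in[K]$ and each prefix $b\in\mathcal M^l$, independently choose a uniformly random injection $h_b:\mathcal B_{l,b_l}\to[B]$. Let $J_b:\mathbb R^G\to\mathbb R^B$ send each $\psi$ to the standard basis vector with index $h_b(\psi)$. This map preserves inner products.

Fix $s\in\mathcal T$ and $b\in\mathcal M^l$ with $b\ne s_{1:l}$. A *collision* is a pair $(\psi,\psi')$ such that $\psi'$ is active for $s$ and $h_b(\psi)=h_{s_{1:l}}(\psi')$. The image of $h_b$ is a uniform subset of size $k^4$, independent of $h_{s_{1:l}}$. So the probability of at least $y$ collisions is at most
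$$\binom{r_0k^2}{y}\Big(\frac{k^4}{B}\Big)^y\le\frac1{y!}.$$
There are at most $2|\mathcal T|^2$ pairs $(s,b)$. With $y=2\log_2|\mathcal T|+3$, we have $y!\ge4|\mathcal T|^2$. We may therefore fix the injections so that every pair has fewer than $y$ collisions.

Now let $b=(t_{1:l-1},a)$ with $a\ne t_l$ and $b\ne s_{1:l}$. The inner product $\langle J_b\chi_{t,c,j},J_{s_{1:l}}\phi_{s,i}\rangle$ is the sum of $\langle\chi_{t,c,j},\psi\rangle\langle\phi_{s,i},\psi'\rangle$ over collisions. Lemma A.1 gives
$$\sum_i\max_c\sum_j\big|\langle J_b\chi_{t,c,j},J_{s_{1:l}}\phi_{s,i}\rangle\big|\le\frac{y\kappa}{k}.\tag{5}$$

**Step 4: Cancellation.** In dimension $d_1=k^4+KB\le(K+1)B$, define
$$\hat x_{s,i}=\Big(\phi_{s,i},\ \big(J_{s_{1:l}}\phi_{s,i}\big)_{l\in[K]}\Big),$$
$$\hat w_{t,c,j}=\Big(\chi_{t,c,j},\ \Big(-\sum_{a\ne t_l}J_{(t_{1:l-1},a)}\chi_{t,c,j}\Big)_{l\in[K]}\Big).$$
By Lemma A.1, their entries have magnitude at most $\max\{1,Q\kappa/k\}$. This equals one for large $m$.

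If $s\ne t$, exactly one pair $(l,a)$ with $a\ne t_l$ satisfies $(t_{1:l-1},a)=s_{1:l}$. It is given by the first position where $s$ and $t$ differ. Its contribution to $\langle\hat w_{t,c,j},\hat x_{s,i}\rangle$ is $-\langle\chi_{t,c,j},\phi_{s,i}\rangle$, which cancels the first block. If $s=t$, there is no such pair. In both cases (5) bounds each of the remaining terms, and there are at most $KQ$ of them.

Write $\hat e_{ts}=\sum_i\max_c\sum_j|\langle\hat w_{t,c,j},\hat x_{s,i}\rangle|$. By (4) and the triangle inequality, for large $m$,
$$\hat e_{tt}\ge\frac{r_0k^2}{2},\qquad \hat e_{ts}\le\frac{KQy\kappa}{k}\quad(s\ne t).\tag{6}$$
The ratio of these two bounds is $\sqrt{r_0B}/(2KQy\kappa)$.

**Step 5: Adjusting the Dimension.** Put $d_2=\lceil r_0^{1/\beta}/d_1\rceil$ and $d=d_1d_2$. Both choices of $\mathcal C$ give $B\le r_0^{1/\beta}$, so
$$r_0^{1/\beta}\le d\le(K+2)\,r_0^{1/\beta}.\tag{7}$$

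By Hoeffding's inequality and a union bound, there are vectors $z_t\in\{\pm1\}^{d_2}$ with $|\langle z_t,z_s\rangle|\le\sqrt{6d_2\log|\mathcal T|}$ for all $s\ne t$. Set
$$x_{s,i}=\hat x_{s,i}\otimes z_s,\qquad w_{t,c,j}=\hat w_{t,c,j}\otimes z_t.$$
Then $e_{ts}=\hat e_{ts}|\langle z_t,z_s\rangle|/(dr_0k)$. By (6), $e_{tt}\ge\xi:=kd_2/(2d)\ge1/d$. For each $t$, scale the vectors $w_{t,c,j}$ down so that $e_{tt}=\xi$. For $s\ne t$ we obtain
$$\frac{e_{ts}}{\xi}\le\frac{2KQy\kappa\sqrt{6\log|\mathcal T|}}{\sqrt{r_0Bd_2}}=O\Big(\frac{Q\log^{3/2}d}{\sqrt{r_0d}}\Big).$$
Here $Q\le d^\eta$ with $\eta<\delta$, and $r_0=\Omega(d^\beta)$ by (7). This proves property 3 for large $m$.

Property 1 holds for large $m$ because $|\mathcal T|=k^{\eta K}$, $d=O(k^{2/\beta})$ and $\eta K>2p/\beta$. Property 2 follows from (7), together with $d\ge B=k^8$ when $\mathcal C=F_0$. ∎

## Appendix B Proof of the Lower Bound

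*Proof of Theorem 4.3.* Apply Proposition 3.3 with $\beta$, $\delta'=\delta/3$ and $p'=(p+3)/\delta'$. Fix one resulting family, with dimension $d_0\ge2$ and ratio $\rho$. We chain $n$ copies of it and let $n\to\infty$. All parameters of the family are constants from now on.

**Step 1: The Models.** For each $t=(t_1,\dots,t_n)\in\mathcal T^n$ we define a POMDP $f_t$. Its hidden state contains a uniformly random $z\in[d_0]^n$ and a sign $\sigma$, initially $+1$. An episode has three phases.

1. For $l=1,\dots,n$, the learner spells a word $s_l\in\mathcal T$ with $\log_2|\mathcal T|$ binary actions. The system then draws a uniform $i_l\in\mathcal I$ and displays it. It multiplies $\sigma$ by a fresh hidden sign with mean $x_{s_l,i_l}(z_l)$.
2. The learner chooses $c\in\mathcal C^n$ with one action. The system draws a uniform $j\in\mathcal J^n$ and displays it. It multiplies $\sigma$ by a fresh hidden sign with mean $\prod_lw_{t_l,c_l,j_l}(z_l)$. The state becomes $(j,\sigma)$.
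3. The learner guesses $\sigma$ with one binary action. The final state, *win* or *lose*, is displayed. The reward is one for *win* and zero otherwise.

During phase 1, the state also stores the unfinished word and the latest $i_l$. It emits that $i_l$, which initially takes a fixed value.

Every state has an absorbing *frozen* copy that emits its own name. An additional action, *reveal*, moves a state to its frozen copy. Any action that has no role at the current step acts as *reveal*.

Let $\mathcal H=\{f_t:t\in\mathcal T^n\}$ and $d=C_0d_0^n$, where $C_0$ is a large integer constant. There are $O(d_0^n)$ states and observations, and $1+\max\{2,|\mathcal C|^n\}$ actions. Both $H$ and $\log|\mathcal H|$ are $O(n)$. This proves property 1.

**Step 2: Regularity and Width.** At a step $h<H$, associate one core test with each state of that step. The test consists of the state's emission, the action *reveal*, and the name of its frozen copy. A frozen state counts as its own copy. The test succeeds surely from this state and never from another. At step $H$ all states emit their names, and we use these as tests.

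Thus $U_A=1$, the rank is at most $d$, and
$$\mathbf M_h(o,a)=\mathbb T_{h,a}\operatorname{diag}(\mathbb O_h(o\mid\cdot)).$$
Here $\mathbb T$ and $\mathbb O$ are the transition and emission kernels, and $\mathbb T_{H,a}$ is the all-ones row. Stochasticity gives $\sum_o\max_a\|\mathbf M_h(o,a)x\|_1\le\|x\|_1$. This is (2) with $\alpha=1$, and iterating it gives (1).

Two models differ only in the transition of phase 2. In the stacked difference of their operators, the nonzero rows are indexed by the observation $i_n$, the action $c$ and the new state $(j,\sigma)$. The rows for $\sigma=\pm1$ are negatives of each other. So the width is at most $|\mathcal I|(|\mathcal C||\mathcal J|)^n$, which is at most $d^\beta$ for large $C_0$. This proves property 2.

**Step 3: The True Environments.** Call $s\in\mathcal T^n$ *close to $t$* if $s_l=t_l$ for more than $\delta'n$ indices $l$. Let $g_0$ be the environment in which the fresh sign of phase 2 always has mean zero. Let $g_t$ behave like $f_t$ when the spelled string is close to $t$, and like $g_0$ otherwise. We claim that
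$$\operatorname{dist}(f_t,g_t)\le\varepsilon:=\tfrac12\,\xi^n\rho^{-(1-\delta')n}.\tag{8}$$

By convexity it suffices to consider a deterministic policy. Up to and including the display of $j$, the trajectory has the same law under $f_t$ and $g_t$. An episode that freezes before that point contributes nothing to the total variation. Otherwise $z$ is still uniform given this part of the trajectory. Under $f_t$, the conditional mean of $\sigma$ is therefore
$$\prod_{l=1}^n\frac{\langle w_{t_l,c_l,j_l},x_{s_l,i_l}\rangle}{d_0}.\tag{9}$$
Under $g_t$ it is the same if $s$ is close to $t$, and is zero otherwise. The rest of the trajectory is determined by $\sigma$ and the visible history.

Put $Z_l=d_0^{-1}\max_{c\in\mathcal C}\mathbb E_j|\langle w_{t_l,c,j},x_{s_l,i_l}\rangle|$. If the $l$-th word is never completed, put $Z_l=0$ and assign $s_l$ a fixed value. Averaging the absolute value of (9) over $j$ and maximizing over $c$ gives
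$$\mathrm{TV}(\mathbb P^\pi_{f_t},\mathbb P^\pi_{g_t})\le\tfrac12\,\mathbb E\Big[\mathbf 1\{s\text{ is not close to }t\}\prod_lZ_l\Big].$$

Let $\bar Z_l=\xi$ if $s_l=t_l$, and $\bar Z_l=\xi/\rho$ otherwise. The outcome $i_l$ is drawn after $s_l$ is chosen. So the conditional mean of $Z_l$, given the past and $s_l$, is at most $\bar Z_l$. Iterated conditioning gives $\mathbb E\prod_l(Z_l/\bar Z_l)\le1$.

When $s$ is not close to $t$, we have $\prod_l\bar Z_l\le\xi^n\rho^{-(1-\delta')n}$. This proves (8). Since $\xi\ge1/d_0$ and $\rho\le d_0$, we also have $\varepsilon\ge d^{-2}$.

**Step 4: No Learner Finds the Good Strings.** In $g_t$, consider the policy that spells $t$, chooses each $c_l$ to attain the maximum in $Z_l$, and guesses the sign of (9). Its value is $(1+\xi^n)/2$. In contrast, an episode that does not spell a string close to $t$ wins with conditional probability at most $1/2$.

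Run the learner, and append one episode of its output policy. Let $\mathcal E_t$ be the event that one of these at most $d^p+1$ episodes spells a string close to $t$. The environments $g_t$ and $g_0$ agree until such a string has been completed. Hence $\mathcal E_t$ has the same probability in both.

Under $g_0$, the interaction does not depend on $t$. For uniformly random $t$, a fixed string is close to $t$ with probability at most $2^n|\mathcal T|^{-\delta'n}\le2^nd_0^{-(p+3)n}$. So for large $n$, some $t$ satisfies
$$\mathbb P_{g_t}(\mathcal E_t)\le(d^p+1)\,2^nd_0^{-(p+3)n}\le\xi^n/2.$$
For this $t$, the expected value of the output is at most $1/2+\xi^n/4$. The suboptimality is therefore at least
$$\frac{\xi^n}{4}=\frac12\rho^{(1-\delta')n}\varepsilon\ge\frac12\,d_0^{\,n((1+\beta)/2-2\delta')}\varepsilon\ge d^{(1+\beta)/2-\delta}\varepsilon$$
for large $n$. This proves property 3. ∎

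## Appendix C Proof of the Eluder Inequality

We first show that in any long sequence of seminorms, one is dominated by a small combination of its predecessors.

**Lemma C.1.** Let $N_1,\dots,N_n$ be seminorms of rank at most $r$ on $\mathbb R^d$, and put $\bar N=\sum_tN_t$. Suppose that $\lambda>0$, $L\ge\max\{1,d\log(1+nd/\lambda^2)\}$ and $n\ge2L$. Then there are $t\in[n]$ and $c_0,\dots,c_{t-1}\ge0$ such that
$$N_t\le c_0\lambda\bar N+\sum_{1\le s<t}c_sN_s,\qquad \sum_{s=0}^{t-1}c_s^2\le\frac{49L\min\{r,\sqrt L\}}{n}.$$

*Proof.* Pass to the quotient by the kernel of $\bar N$. John's theorem (John, 1948) gives coordinates in which $\|x\|_2\le\bar N(x)\le\sqrt d\|x\|_2$. Write $N_t(x)=\max_{y\in\mathcal K_t}\langle y,x\rangle$ with $\mathcal K_t$ compact, convex and symmetric. The set $\mathcal K_t$ spans at most $r$ dimensions and lies in the Euclidean ball of radius $\sqrt d$.

**Step 1: Regularized Designs.** Put $\gamma=\sqrt L/n$ and $\Sigma_1=\lambda^2I$. Given $\Sigma_t$, let $\Gamma_t$ maximize $\log\det(\gamma\Sigma_t+\Gamma)$ over $\Gamma\in\operatorname{conv}\{yy^\top:y\in\mathcal K_t\}$. Define
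$$k_t=\operatorname{tr}\big((\gamma\Sigma_t+\Gamma_t)^{-1}\Gamma_t\big),\qquad \Delta_t=\gamma\Sigma_t(\gamma\Sigma_t+\Gamma_t)^{-1}\Gamma_t,\qquad \Sigma_{t+1}=\Sigma_t+\Delta_t.$$
First-order optimality gives $y^\top(\gamma\Sigma_t+\Gamma_t)^{-1}y\le k_t$ for all $y\in\mathcal K_t$. Hence
$$\|x\|_{\Gamma_t}\le N_t(x)\le\sqrt{k_t}\,\big(\|x\|_{\Gamma_t}+\sqrt\gamma\,\|x\|_{\Sigma_t}\big).\tag{10}$$
In coordinates where $\gamma\Sigma_t=I$, we have $\Delta_t=(I+\Gamma_t)^{-1}\Gamma_t$. It follows that $\Delta_t$ is symmetric and
$$0\preceq\Delta_t\preceq\Gamma_t,\qquad\Delta_t\preceq\gamma\Sigma_t,\qquad\operatorname{tr}(\Sigma_t^{-1}\Delta_t)=\gamma k_t,\qquad k_t\le r.$$

**Step 2: Choice of the Index.** Let $W_t=\lambda^2I+\sum_{s<t}\Gamma_s$ and $v_t=\operatorname{tr}(W_t^{-1}\Gamma_t)$. Then $\Sigma_{n+1}\preceq W_{n+1}\preceq(\lambda^2+nd)I$. For positive semidefinite $X$ we have $\det(I+X)\ge1+\operatorname{tr}X$. Telescoping both determinants gives
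$$\sum_t\big[\log(1+\gamma k_t)+\log(1+v_t)\big]\le2L.$$
Choose $t$ whose summand is at most $2L/n\le1$. Since $\exp(x)-1\le2x$ on $[0,1]$, this index satisfies
$$v_t\le4L/n,\qquad k_t\le\min\{r,4\sqrt L\}.\tag{11}$$

**Step 3: Bounding the Two Terms in (10).** Write $x=W_t^{-1}(\lambda^2x+\sum_{s<t}\Gamma_sx)$. Put $c_0'=\lambda\|\Gamma_t^{1/2}W_t^{-1}\|_F$, and put $c_s'=\|\Gamma_t^{1/2}W_t^{-1}\Gamma_s^{1/2}\|_F$ for $1\le s<t$. The squares of these numbers sum to $v_t$, and
$$\|x\|_{\Gamma_t}\le c_0'\lambda\bar N(x)+\sum_{1\le s<t}c_s'N_s(x).$$

For $s<t$, the two bounds on $\Delta_s$ give
$$\|x\|_{\Delta_s}^2\le\sqrt\gamma\,\|x\|_{\Sigma_s}\|x\|_{\Gamma_s}\le\sqrt\gamma\,\|x\|_{\Sigma_t}N_s(x).$$
Also $\lambda^2\|x\|_2^2\le\lambda\bar N(x)\|x\|_{\Sigma_t}$. Adding these inequalities and dividing by $\|x\|_{\Sigma_t}$ yields
$$\|x\|_{\Sigma_t}\le\lambda\bar N(x)+\sqrt\gamma\sum_{1\le s<t}N_s(x).$$

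By (10), the required domination holds with $c_0=\sqrt{k_t}(c_0'+\sqrt\gamma)$ and $c_s=\sqrt{k_t}(c_s'+\gamma)$. Since $\gamma\le L/n$ and $n\gamma^2=L/n$, we have
$$\|c\|_2\le\sqrt{k_t}\,\big(\sqrt{v_t}+\sqrt{2L/n}\big).$$
The bounds (11) and $4(2+\sqrt2)^2<49$ complete the proof. ∎

*Proof of Lemma 3.2.* Put $\lambda=R/(T\bar e)$. We remove the indices of $[T]$ one at a time.

Suppose that $n\ge2L$ indices remain. Apply Lemma C.1 to their seminorms, listed in *decreasing* order of index. It dominates some $N_t$ by seminorms with larger indices. Integrate against $\mu_t$, and use $\lambda\int\bar N\,\mathrm d\mu_t\le R$ and the Cauchy–Schwarz inequality. This gives
$$R\wedge e_{tt}\le\sqrt{D/n}\,\Big(R^2+\sum_{u>t}e_{ut}^2\Big)^{1/2}.$$
If $n<2L$, the same inequality holds for any remaining $t$, because $D\ge n$. In either case, remove $t$ and continue.

Sum these inequalities over $n=T,\dots,1$. The Cauchy–Schwarz inequality and $\sum_{n\le T}1/n\le1+\log T$ give the claim. ∎

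## Appendix D Proof of the Upper Bounds

### D.1 Proof of Lemma 4.1

Let $h\ge1$, and fix the difference array of two environments. Let $a(\tau_{h-1},o)$ attain the maximum in its seminorm $\|\cdot\|_{\pi,h}$. Let $\sigma(\tau_{h-1},o,u)$ be the sign of the corresponding entry. Define
$$\ell(\mathbf q)=\sum_{\tau_{h-1},o,u}\pi(\tau_{h-1})\,\sigma(\tau_{h-1},o,u)\,\big[\mathbf q(\tau_{h-1},o,a(\tau_{h-1},o))\big]_u.$$
Then $|\ell(\mathbf q)|\le\|\mathbf q\|_{\pi,h}$ for all $\mathbf q$, with equality at the fixed array.

Group the tests $u$ by their action sequences. Tests in one group are mutually exclusive events. So each group contributes to $\ell(\mathbf q_g)$ the expectation of a $[-1,1]$-valued function of the trajectory. The expectation is under the policy that follows $\pi$, plays $a(\tau_{h-1},o_h)$, and then plays the group's sequence. There are at most $U_A$ groups, which proves the first claim.

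The exploration policy selects the required action with probability $1/A$, and each sequence with probability at least $1/U_A$. Importance weighting proves the second claim. For $h=0$, omit the history, the observation and the action from this argument. ∎

### D.2 Proof of Theorem 4.2

**Step 1: The Surviving Models.** By Hoeffding's inequality and a union bound, with probability at least $1-\varepsilon$, every estimate satisfies $|\hat\ell-\ell(\mathbf q_g)|\le U_A\varepsilon$. We work on this event. Its complement adds at most $\varepsilon$ to the suboptimality.

By Lemma 4.1, $|\ell(\mathbf q_{f^*})-\ell(\mathbf q_g)|\le2U_A\varepsilon$, so $f^*$ is never removed. Testing with the functional of the pair $(f^t,f^*)$ shows that
$$\|\mathbf q_{f^t}-\mathbf q_{f^*}\|_{\pi^s,h}\le6U_A\varepsilon\qquad(s<t,\ 0\le h\le H).\tag{12}$$
Optimism and Assumption 2.1 give
$$V_g-V_g^{\pi^t}\le2\varepsilon+V_{f^t}^{\pi^t}-V_{f^*}^{\pi^t}.\tag{13}$$

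For $h\in[H]$, define
$$N_t^h(x)=\sum_o\max_a\big\|(\mathbf M_h^{f^t}(o,a)-\mathbf M_h^{f^*}(o,a))x\big\|_1,$$
$$e_{ts}^h=\sum_{\tau_{h-1}}\pi^s(\tau_{h-1})\,N_t^h(\mathbf q_{f^*}(\tau_{h-1})).$$
The seminorm $N_t^h$ has rank at most $r$, and its arguments lie in a fixed space of dimension at most $d$. So these numbers have the form required by Lemma 3.2.

**Step 2: Training Error.** Write $\mathbf q=\mathbf q_{f^t}-\mathbf q_{f^*}$. We have
$$(\mathbf M_h^{f^t}(o,a)-\mathbf M_h^{f^*}(o,a))\,\mathbf q_{f^*}(\tau_{h-1})=\mathbf q(\tau_{h-1},o,a)-\mathbf M_h^{f^t}(o,a)\,\mathbf q(\tau_{h-1}).\tag{14}$$
By (2), this implies
$$e_{ts}^h\le\|\mathbf q\|_{\pi^s,h}+\frac{U_A}{\alpha}\|\mathbf q\|_{\pi^s,h-1}.$$
Hence $e^h_{ts}\le12U_A^2\varepsilon/\alpha$ for $s<t$ by (12). Lemma 4.1 gives $e_{ts}^h\le4U_A^2/\alpha$ for all $s,t$. Apply Lemma 3.2 with $R=\alpha$. Since $T\ge\varepsilon^{-2}$, we obtain
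$$\frac1T\sum_t\alpha\wedge e_{tt}^h\le\frac{13U_A^2\varepsilon}{\alpha}\sqrt{D(1+\log T)}.\tag{15}$$

**Step 3: Prediction Error.** The value difference in (13) is at most $\sum_{\tau_H}\pi^t(\tau_H)|\mathbf q(\tau_H)|$. Unroll the recursion (14), and apply (1) to the operators of $f^t$ that multiply each term. This bounds the sum by
$$\frac1\alpha\Big(\|\mathbf q(\emptyset)\|_1+\sum_he_{tt}^h\Big).$$
The value difference is also at most one. For $t\ge2$, (12) therefore gives
$$V_{f^t}^{\pi^t}-V_{f^*}^{\pi^t}\le\frac{6U_A\varepsilon}{\alpha}+\frac1\alpha\sum_{h=1}^H\alpha\wedge e_{tt}^h.$$
Average over $t$, bound the first round by one, and use (13) and (15). The suboptimality is at most
$$3\varepsilon+\frac1T+\frac{6U_A\varepsilon}{\alpha}+\frac{13HU_A^2\varepsilon}{\alpha^2}\sqrt{D(1+\log T)}.$$
Since $D=\tilde O(d\min\{r,\sqrt d\})$, this is the first bound. The number of episodes is $T(H+1)N_{\rm batch}$.

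**Step 4: MDPs.** In the representation of Example 2.3, $N_t^h(x)=\sum_o|x_o|\,w_o$, where
$$w_o=\max_a\|\mathbb P_{h,f^t}(\cdot\mid o,a)-\mathbb P_{h,f^*}(\cdot\mid o,a)\|_1.$$
All predictive vectors are nonnegative. Replacing $N_t^h$ by the seminorm $x\mapsto|\langle w,x\rangle|$, which has rank at most one, therefore leaves every $e_{ts}^h$ unchanged. So (15) holds with $r=1$, and the second bound follows. ∎
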